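# How far can the mixture method for generating sums be improved?

Claude

*Autonomous unpublished manuscript*

### ABSTRACT.

Let $f$ be a mixture of $K\le R$ uniform densities with integer endpoints in $[0,R]$. The mixture method generates the sum of $n$ iid variates from $f$ exactly, in expected time $O(K)$. We prove that every exact generator with a table of $M$ words of $\log_2R$ bits reads $\Omega(\min(K,\log R/\log M))$ words on average for some $f$ and $n$, provided that $8\le K\le M$ and $R\ge M^{80}$. Thus, on fine grids, the mixture method is optimal up to a constant factor.

We also give two exact generators in the real-number model, with bounds that are uniform in $f$ and $n$. The first takes constant expected time after a set-up that is nearly linear in $R$. The second takes expected time polynomial in $\log R$, and stores $K(\log R)^{O(1)}$ numbers. We do not bound its set-up time.

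### INTRODUCTION.

Suppose that a simulation calls repeatedly for $S_n$, the sum of $n$ iid random variables with density $f$, and that only exact methods are acceptable. For uniform $f$, Devroye (1988) generates $S_n$ in expected time bounded over $n$. For a mixture $f=\sum p_if_i$ of uniform densities, he splits $n$ multinomially among the components and adds up one uniform sum per component. Binomial variates take bounded expected time (Devroye, 1986), so this *mixture method* costs $O(K)$ when there are $K$ components.

Can a set-up step remove the dependence upon $K$, as the alias method (Walker, 1977) does for $n=1$? The answer depends upon the precision of the endpoints. For $K\le R=2^\ell$, let $\mathcal F(K,R)$ be the class of mixtures of at most $K$ uniform densities on intervals $[a_i,b_i]$, where $0\le a_i<b_i\le R$ are integers.

For the lower bound we use the cell-probe model (Yao, 1981). A *table* consists of $M$ words of $\ell$ bits, and is an arbitrary function of $f$ and $n$. The generator is a randomized procedure that knows $K,R,M,n$ and learns about $f$ only by reading words. All computation is free.

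**Theorem 1.** *Let $K\ge8$, $n\ge K^2$ and $R\ge4M(n+1)^{4K}$. For $a\in\{0,\dots,R-1\}^K$, let $f_a$ be the equal-weight mixture of the uniform densities on $[a_i,a_i+1]$. If a generator for $S_n$ is exact for every $f_a$, then, for at least half of all $a$, the expected number of words that it reads is at least*

$$\frac{K\log n}{16\log(nM)}.$$

This is $\Omega(K)$ when $M$ is polynomial in $n$. To obtain the bound in the abstract, take $n=M^2$ and use $\min(K,\lfloor\log R/(10\log M)\rfloor)$ components.

The lower bound leaves two openings. We may hope for constant time if the table is as large as a power of $R$, and for time governed by $\log R$ if it is small. Both hopes are justified in the usual real-number model. There, arithmetic, comparisons, integer parts, elementary functions, table look-ups and uniform variates have unit cost. Implied constants are absolute unless we say otherwise.

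**Theorem 2.** *Let $f\in\mathcal F(K,R)$.*

*A. For every $n$, a set-up of expected time $R\ell^{O(1)}$ allows $S_n$ to be generated exactly in expected time $O(1)$. The same holds for any distribution on $\{0,\dots,R-1\}$.*

*B. For $0<\epsilon\le1$, one set-up of expected time $O_\epsilon(R^{1+\epsilon})$ allows $S_n$ to be generated exactly in expected time $O(1/\epsilon)$, for any $n$ given afterwards.*

**Theorem 3.** *For every $f\in\mathcal F(K,R)$ there is a table of $K\ell^{O(1)}$ numbers from which $S_n$ can be generated exactly, for any $n$, in expected time $\ell^{O(1)}$. If the heights $p_i/(b_i-a_i)$ are proportional to integers of $O(\ell)$ bits, then the entries that depend upon $f$ are rationals of $\ell^{O(1)}$ bits.*

Theorem 3 bounds neither the set-up time nor the scratch space used in rare slow steps. Its last sentence places it in the model of Theorem 1. Consider the densities $f_a$, with tables of $K\ell^c$ words for a large constant $c$, and suppose that $\ell\le K\le2^{\sqrt\ell}$. The best cost that is uniform in $n$ then lies between two positive powers of $\ell$, although $K$ may be far larger.

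For histograms, the standard alternative to the mixture method is to tabulate a convolution power, which takes space that grows with $n$. The closest structural results concern sums of independent variables on $\{0,\dots,R-1\}$. Daskalakis et al. (2013) approximate such a sum by a discretized normal on a sublattice plus a remainder, once its variance exceeds a polynomial in $R$. Diakonikolas, Kane and Stewart (2015) place its large Fourier coefficients in an explicit set of about $R^2$ frequencies, and show that only about $R$ of them matter. Their sampler is approximate, and takes time about $R$ per variate. Lemma 1 below finds the relevant frequencies in nearly linear time, by showing that they cluster around fractions with a single denominator.

### THE LOWER BOUND.

A few words can reveal only a few independent linear forms in $a$, whereas a multinomial vector seldom falls in a given subspace. The first half of this argument is in the spirit of Miltersen (1995). The second uses an observation of Odlyzko (1988).

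**Proof of Theorem 1.** Almost surely, $\lfloor S_n\rfloor=N\cdot a+j$, where $N$ is multinomial $(n,1/K,\dots,1/K)$ and $0\le j<n$. There are at most $H=(n+1)^K$ possible pairs $(N,j)$. Call $a$ *separated* if different pairs give different values of $N\cdot a+j$. The fraction of vectors $a$ that are not separated is at most $H^2/R\le1/4$.

Put $t=\lfloor K\log n/(8\log(nM))\rfloor$. A *view* is a list of $t$ addresses, with repetitions allowed, together with their contents in the table of some $f_a$. There are at most $(MR)^t$ views. For a view $v$, let $\mathcal O(v)$ be the set of integers $y$ with the following property: given these contents, the generator has positive probability of reading only listed addresses and returning a number with integer part $y$.

The set $\mathcal O(v)$ depends only upon $v$. If $v$ agrees with the table of $f_a$, then exactness forces every $y\in\mathcal O(v)$ to have the form $N\cdot a+j$. In particular, $|\mathcal O(v)|\le H$.

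Call $a$ *exceptional* if, for some view $v$ that agrees with its table, there are $2t+1$ equations

$$y_i=N^{(i)}\cdot a+j_i,\qquad y_i\in\mathcal O(v),$$

in which the $(N^{(i)},j_i)$ are possible pairs and the $N^{(i)}$ are linearly independent. The view and the equations can be chosen in at most $(MR)^tH^{4t+2}$ ways. Each system has at most $R^{K-2t-1}$ solutions $a$. Hence the fraction of exceptional vectors is at most $(MH^4/R)^{t+1}\le1/4$.

Fix an $a$ that is separated and not exceptional. The output determines a vector $N$, which must be multinomial. For each of the $M^t$ address lists, the runs confined to that list almost surely give an $N$ in one fixed subspace of dimension at most $2t$.

In such a subspace, some $2t$ coordinates determine all the others. A Poisson $(\lambda)$ law has no atom larger than $\lambda^{-1/2}$. Therefore a vector of $K$ independent Poisson $(n/K)$ variables lies in the subspace with probability at most $(K/n)^{(K-2t)/2}\le n^{-(K-2t)/4}$. The multinomial law is obtained by conditioning on the total being $n$, an event of probability at least $1/(e\sqrt n)$. So the probability that at most $t$ words are read is at most

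$$e\,(M\sqrt n)^t\,n^{-(K-2)/4}\le e\,n^{-(K-4)/8}\le e/8<1/2.$$

The expected number of words read is thus at least $(t+1)/2$. ■

### THE GENERAL STRATEGY.

We turn to Theorem 2. By enlarging $R$, we may assume that $\ell$ exceeds any given absolute constant. We write $e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x$ to the nearest integer.

A variate with density $f$ can be written as $X+U$, where $X$ takes values in $\{0,\dots,R-1\}$ and $U$ is an independent uniform $[0,1]$ variate. The law of $X$ is computed in time $O(R)$. Devroye's generator supplies the sum of the $U$'s, so it remains to generate $Z_n$, the sum of $n$ copies of $X$.

Let $X$ have mean $\mu$ and variance $\sigma^2>0$ (the case $\sigma=0$ is trivial). Put

$$\phi(t)=\mathbf E\,e(tX),\qquad P(x)=\mathbf P\{Z_n=x\},\qquad s=\sigma\sqrt n,\qquad W=s+R.$$

Since $X$ is arbitrary, $P$ may be very irregular, and a normal approximation is not available. The following lemma takes its place.

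**Lemma 1.** *Let $L=8(2\ell+1)^3$. In expected time $R\ell^{O(1)}$ one can find an integer $q\in(R/2,R]$ such that, for all real $t$,*

$$|\phi(t)|\le\exp\left(-\frac{\sigma^2}{2L^2}\,\frac{\|qt\|^2}{q^2}\right).$$

Here $\|qt\|/q$ is the distance from $t$ to the nearest multiple of $1/q$. The lemma implies that, on each residue class modulo $q$, $P$ is close to a short trigonometric polynomial. To make this precise, for $k\ge\ell$ let

$$I_k=\{x\in\mathbb Z:|x-n\mu|\le8kW\},\qquad V=\lceil100Lk^{3/2}\rceil,$$

and let $Q$ be a multiple of $q$ in $[16kW,17kW]$. Define

$$c_v(x)=\sum_{u=0}^{q-1}\phi\Big(\frac uq+\frac vQ\Big)^ne\Big(-\frac{ux}q\Big),\qquad F_k(x)=\operatorname{Re}\frac1Q\sum_vc_v(x)\,e\Big(-\frac{vx}Q\Big),$$

where the last sum is over the integers $v\in(-Q/(2q),Q/(2q)]$ with $|v|\le V$.

The coefficient $c_v(x)$ depends only upon $x$ modulo $q$. For each $v$, all its values are obtained from two discrete Fourier transforms of length $q$, in time $O(R\ell)$ (Bluestein, 1970). The $n$-th powers are taken in polar form. Thus, after $Rk^{O(1)}$ operations, $F_k$ can be evaluated in time $O(V)$.

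**Lemma 2.** *For all integers $x$,*

$$P(x)\le\frac{R^2}W\,e^{-|x-n\mu|/(2W)}.\tag{1}$$

*For $k\ge\ell$ and $x\in I_k$, we have $|P(x)-F_k(x)|\le e^{-k}/W$.*

For very large $n$ we will use a normal approximation after all. By rescaling $f$ and doubling $R$, we may assume that all its endpoints are even.

**Lemma 3.** *Suppose that all endpoints of $f$ are even and that $n\ge R^{16}$. Then, at every integer, $P$ is within $e^{-\ell}/W$ of the normal density with mean $n\mu$ and variance $s^2$.*

### THE ALGORITHM.

We first squeeze $P$ between two step functions. Take $k=\ell$. Cut $I_\ell$ into at most $V^3$ intervals of diameter at most $Q/V^3$, and intersect them with the residue classes modulo $q$. This gives $R\ell^{O(1)}$ arithmetic progressions, which we call *blocks*. On each block, let $\bar F$ equal the value of $F_\ell$ at its first point.

We have $c_v(x)=q\,\mathbf E[e(vZ_n/Q);\,Z_n\equiv x \bmod q]$. Hence $|c_v|\le c_0$, and $c_0$ sums to $q$ over the residue classes. Within a block, $e(-vx/Q)$ varies by at most $2\pi/V^2$. Therefore, on $I_\ell$,

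$$|P(x)-\bar F(x)|\le\Delta(x):=\frac{20c_0(x)}{QV}+\frac{e^{-\ell}}W.$$

Each residue class has at most $2Q/q$ points in $I_\ell$, so $\sum_{I_\ell}\Delta=O(1/V)$.

On $I_\ell$, put $g=\bar F-\Delta$ and $h=\bar F+\Delta$. Elsewhere, put $g=0$ and let $h$ be the bound (1). Then $g\le P\le h$ and $\sum(h-g)=O(1/V)$. An alias table for the blocks and the two geometric tails lets us sample in proportion to $h$ in constant time.

**Rejection method for $Z_n$.**

> [SET-UP.] Compute $q$, the coefficients of $F_\ell$, the blocks, $g$, $h$ and the alias table.
>
> [GENERATOR.]
> REPEAT
> - Generate $Y$ with probabilities proportional to $h$, and a uniform $[0,1]$ variate $U$. Set $T\leftarrow Uh(Y)$.
> - IF $T<g(Y)$ THEN Accept ← True.
> - ELSE try stages $k=\ell,\ell+1,\dots$ until $Y\in I_k$ and $|T-F_k(Y)|>e^{-k}/W$. Then Accept ← $[T<F_k(Y)]$.
>
> UNTIL Accept.
> RETURN $Y$.

**Proof of Theorem 2.** The inner loop is an instance of the series method (Devroye, 1986). By Lemma 2, it almost surely stops and decides correctly whether $T<P(Y)$. So the output is exact, and the expected number of iterations is $\sum h=O(1)$.

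The expected number of pairs $(Y,T)$ that fall in a given region under $h$ is the area of that region. Thus stage $\ell$, which costs $O(V)$, is entered $O(1/V)$ times on average. Stage $k+1$ is entered only if stage $k$ is inconclusive. The corresponding area is at most

$$2|I_k|e^{-k}/W+\sum_{x\notin I_k}h(x)=O(ke^{-k}).$$

The later stages are computed from scratch, and their total expected cost is

$$\sum_{k\ge\ell}2^\ell k^{O(1)}e^{-k}=O(1).$$

This proves A.

For B, suppose first that $n\ge R^{16}$. Replace $F_\ell$ by the normal density of Lemma 3, and take $g=0$. On $I_\ell$, take $h(x)=s^{-1}e^{-|x-n\mu|/s}+e^{-\ell}/W$. Now $h$ dominates $P$, has bounded mass, and consists of a bounded number of uniform and geometric pieces. The same analysis gives expected time $O(1)$. Only $f$, $\mu$, $\sigma^2$ and $q$ have to be stored.

If $n<R^{16}$, write $n$ in base $B=\lceil R^{\epsilon/2}\rceil$. It has $O(1/\epsilon)$ digits. In the set-up, prepare a generator as in A for each $Z_{jB^i}$ with $1\le j<B$ and $B^i<R^{16}$. Then add up one independent variate per nonzero digit. ■

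### PROOFS OF LEMMAS 1, 2 AND 3.

The next lemma is used both for Lemma 1 and for Theorem 3. It is a weighted form of the subset-sum argument behind the sparsification of Cayley graphs (Hsieh et al., 2025; Basu et al., 2025).

**Lemma 4.** *Let $\mathcal B\subseteq\{1,\dots,2^w-1\}$ carry weights $\lambda_b>0$. Let $\delta>0$ and $m=2w+1$. There is a set $\mathcal C\subseteq\mathcal B$ such that $\sum_{b\notin\mathcal C}\lambda_b\le m^4/\delta^2$ and*

$$\|bt\|^2\le\delta^2\sum_{c\in\mathcal C}\lambda_c\|ct\|^2\qquad(b\in\mathcal C,\ t\in\mathbb R).$$

**Proof of Lemma 4.** Start with $\mathcal C=\mathcal B$. As long as some $b\in\mathcal C$ violates the inequality at some point $t(b)$, record that point and remove $b$. Suppose that the total weight $\Lambda$ removed exceeds $m^4/\delta^2$.

Draw $\beta_1,\dots,\beta_m$ independently from the removed elements, in proportion to their weights, and put $t_i=t(\beta_i)$. For $i\ne j$, call $(i,j)$ *bad* if $\beta_j$ was removed no earlier than $\beta_i$ and $\|\beta_jt_i\|\ge\|\beta_it_i\|/m$. Given $\beta_i$, Markov's inequality bounds the probability of this by $m^2/(\delta^2\Lambda)$. Hence some outcome has no bad pair.

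Since $2^m>m2^w$, two subsets of the indices have the same sum. This gives a nontrivial relation $\sum\epsilon_i\beta_i=0$ with $\epsilon_i\in\{0,\pm1\}$. Among the elements that occur in it, let $\beta_i$ be one that was removed first. Then

$$0<\|\beta_it_i\|\le\sum_{j\ne i,\ \epsilon_j\ne0}\|\beta_jt_i\|\le\frac{m-1}m\|\beta_it_i\|,$$

a contradiction. ■

**Proof of Lemma 1.** Let $D=|X-X'|$, where $X'$ is an independent copy of $X$. Define $\rho\ge0$ by

$$\rho(t)^2=1-|\phi(t)|^2=2\,\mathbf E\sin^2(\pi Dt)\ge8\,\mathbf E\|Dt\|^2.\tag{2}$$

Then $|\phi|\le e^{-\rho^2/2}$. The function $\rho$ is even, and it is subadditive by Minkowski's inequality. Since $\mathbf ED^2=2\sigma^2$, we have $\rho(t)\le2\pi\sigma|t|$.

One of the $\ell$ ranges $[2^j,2^{j+1})$ contributes at least $2\sigma^2/\ell$ to $\mathbf ED^2$. Its probability is at least $\sigma^2/(2\ell4^j)$. Draw $q$ from the law of $D$ conditioned on this range. Apply Lemma 4 to that conditional law, with $m=2\ell+1$ and $\delta^2=2m^4$. With probability at least $1/2$ we have $q\in\mathcal C$, and then (2) gives

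$$\rho(t)\ge\eta\|qt\|\quad\text{for all }t,\qquad\text{where }\eta=\sigma/(qm^3).\tag{3}$$

Exactness requires a certified $q$. We test (3) at the multiples of $1/(64Rm^3)$, and draw again until the test is passed. The law of $D$ and the values of $\rho$ on this grid are obtained by Fourier transforms. So the expected time is $R\ell^{O(1)}$.

Suppose that $q$ passes. If $\|qt\|\ge1/4$, then the nearest grid point $t'$ has $\|qt'\|\ge1/8$, and

$$\rho(t)\ge\frac\eta8-\frac{\pi\sigma}{64Rm^3}\ge\frac\eta{16}.$$

For any $t$ with $\|qt\|>0$, the integer $k=\lfloor1/(2\|qt\|)\rfloor$ satisfies $\|qkt\|\ge1/4$. Hence

$$\rho(t)\ge\frac{\rho(kt)}k\ge\frac{\eta\|qt\|}8=\frac\sigma L\,\frac{\|qt\|}q.$$

Finally, replace $q$ by its largest multiple not exceeding $R$. This cannot increase $\|qt\|/q$. ■

**Proof of Lemma 2.** Split $Z_n$ into two halves, with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. Each atom of either half has probability $O(RL/W)$. This is trivial if $s<R$. If $s\ge R$, then $n\ge4$, and Lemma 1 bounds each atom by $\int_0^1|\phi|^{n/3}=O(qL/s)$.

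Also, $\mathbf Ee^{\pm(X-\mu)/W}\le1+\sigma^2/W^2$. So either half deviates from its mean by at least $y$ with probability at most $2e^{1-y/W}$. If $Z_n=x$, then one half deviates by at least $|x-n\mu|/2$, and it determines the value of the other. This proves (1) with $O(RL)$ in place of $R^2$, which suffices.

If we drop the restriction $|v|\le V$ from the definition of $F_k(x)$, we obtain exactly $\sum_jP(x+jQ)$. For $x\in I_k$, (1) shows that the terms with $j\ne0$ contribute at most

$$\frac{2R^2}W\sum_{j\ge1}e^{-4jk}\le\frac{3e^{-2k}}W.$$

If $s<R$, then $Q/q\le68k\le V$, and the restriction removes nothing. If $s\ge R$, then $Q\le34ks$, and Lemma 1 gives $|\phi(u/q+v/Q)|^n\le e^{-4kv^2/V^2}$. The removed terms then contribute at most

$$\frac qQ\sum_{|v|>V}e^{-4k|v|/V}\le\frac{RVe^{-4k}}W\le\frac{e^{-2k}}W.$$

The total error is at most $4e^{-2k}/W\le e^{-k}/W$. ■

**Proof of Lemma 3.** The values $2j$ and $2j+1$ of $X$ are equally likely. Hence $\sigma^2\ge1/4$, $s\ge R^8/2$ and $\mathbf P\{D=1\}\ge R^{-2}$.

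For $|t|\le1/(2R)$, both $\phi(t)e(-\mu t)$ and $e^{-2\pi^2\sigma^2t^2}$ are bounded in modulus by $e^{-8\sigma^2t^2}$, the first by (2). By Taylor's theorem they differ by $O(R\sigma^2|t|^3)$. Their $n$-th powers therefore differ by $O(Rs^2|t|^3e^{-4s^2t^2})$, which has integral $O(R/s^2)$.

For $1/(2R)\le|t|\le1/2$, (2) gives $|\phi(t)|^n\le e^{-4nt^2/R^2}\le e^{-4s^2t^2/R^4}$. The normal characteristic function obeys the last bound everywhere, and the integral of this bound over $|t|\ge1/(2R)$ is $O(R^5/s^2)$. By Fourier inversion, the error in the lemma is $O(R^5/s^2)=O(R^{-3}/W)$, which is at most $e^{-\ell}/W$. ■

### AN IMPROVEMENT FOR FINE GRIDS.

When $R$ is much larger than $K$, the tables of Theorem 2 are too large. We reduce Theorem 3 to a statement about compound Poisson laws.

**Lemma 5.** *Let $\mathcal B\subseteq\{1,\dots,2^w-1\}$ carry weights $\lambda_b>0$ with $\sum\lambda_b\le2^w$. Let $Y=\sum bN_b$, where the $N_b$ are independent Poisson $(\lambda_b)$ variables. There is a table of $|\mathcal B|w^{O(1)}$ numbers from which $Y$ can be generated exactly in expected time $w^{O(1)}$.*

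We will show that, after a few jumps have been set aside, $Y$ is very nearly a linear function of an almost normal vector in a lattice of dimension at most $2w$. A rare slow step corrects the remaining error.

Assume that $w$ is large, and put

$$d=w^5,\qquad\delta=w^{-18},\qquad\varepsilon=2^{-w^3}.$$

Apply Lemma 4. The number of jumps with sizes outside $\mathcal C$ is Poisson with mean $w^{O(1)}$, and we generate them one by one with the alias method. So we may assume that $\mathcal B=\mathcal C\ne\emptyset$. Put

$$\Psi(t)=\sum\lambda_b\|bt\|^2,\qquad\mathcal T=\{t:\Psi(t)\le d\}.$$

Let $\alpha=(\alpha_1,\dots,\alpha_r)$ list a maximal subset of $\mathcal B$ with distinct subset sums. As in the proof of Lemma 4, $r\le2w$. By maximality, each $b\in\mathcal B$ equals $z_b\cdot\alpha$ for some $z_b\in\{0,\pm1\}^r$. Put

$$\bar z=\sum\lambda_bz_b,\qquad\Sigma_0=\sum\lambda_bz_bz_b^{\mathsf T},\qquad|\theta|_0=(\theta^{\mathsf T}\Sigma_0\theta)^{1/2}.$$

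Let $\theta(t)\in[-1/2,1/2)^r$ be congruent to $t\alpha$ modulo $\mathbb Z^r$. Then $bt\equiv z_b\cdot\theta(t)$ modulo 1. Together with Lemma 4, this gives

$$|\theta(t)|_\infty\le\delta\sqrt{\Psi(t)}\le\delta|\theta(t)|_0.\tag{4}$$

For $t\in\mathcal T$ we have $|z_b\cdot\theta(t)|\le r\delta\sqrt d<1/2$, and therefore $|\theta(t)|_0^2=\Psi(t)\le d$.

The matrix $\Sigma_0$ may have small eigenvalues. We can enlarge it without disturbing the frequencies in $\mathcal T$.

**Lemma 6.** *Let $\mathcal E$ be the span of $\{\theta(t):t\in\mathcal T\}$, let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$, and put $\Sigma=\Sigma_0+4^w\Pi$. Then $|\theta|_\infty\le3\delta(\theta^{\mathsf T}\Sigma\theta)^{1/2}$ for all $\theta\in\mathbb R^r$.*

**Proof of Lemma 6.** Let $\theta\in\mathcal E$ have $|\theta|_\infty=1/4$. Expand it in a basis of vectors $\theta(t)$ with $t\in\mathcal T$, and round the coefficients to integers to obtain $\theta'$. Both $|\theta-\theta'|_\infty$ and $\delta|\theta-\theta'|_0$ are at most $r\delta\sqrt d\le1/16$. The vector $\theta'$ is congruent to some $t'\alpha$, and $|\theta'|_\infty<1/2$. So $\theta'=\theta(t')$, and (4) gives

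$$\delta|\theta|_0\ge|\theta'|_\infty-1/16\ge1/8.$$

By homogeneity, $|\theta|_\infty\le2\delta|\theta|_0$ on $\mathcal E$.

For general $\theta$, apply this to $\theta-\Pi\theta$. Since $\Sigma_0$ has norm at most $r2^w$,

$$|\theta|_\infty\le2\delta|\theta|_0+\big(2\delta\sqrt{r2^w}+1\big)|\Pi\theta|\le2\delta|\theta|_0+\delta2^w|\Pi\theta|\le3\delta(\theta^{\mathsf T}\Sigma\theta)^{1/2}.\quad■$$

Let $\Sigma=AA^{\mathsf T}$ be the Cholesky factorization, and put $v_b=A^{-1}z_b$. By Lemma 6, the columns of $A^{-1}$ have length at most $3\delta$. Hence $|v_b|\le3r\delta$. Also,

$$\tau:=\sum\lambda_b|v_b|^2=\operatorname{tr}(\Sigma^{-1}\Sigma_0)\le r.$$

For $\zeta\in\mathbb C^r$, define

$$\kappa(\zeta)=\sum\lambda_b\chi(\zeta\cdot v_b),\qquad\chi(x)=e^x-1-x-x^2/2.$$

If $b$ is drawn with probability $\lambda_b|v_b|^2/\tau$, then $\hat\kappa=\tau\chi(\zeta\cdot v_b)/|v_b|^2$ is an unbiased estimate of $\kappa(\zeta)$. Since $|\chi(x)|\le|x|^3$ for $|x|\le1$, we have

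$$|\hat\kappa|\le3r^2\delta d^3\le1/4\qquad\text{for }|\zeta|\le d.\tag{5}$$

Let $\xi\in\mathbb R^r$ have independent coordinates, each distributed according to the $d$-point Gauss–Hermite rule. This law is symmetric, is supported in $[-2\sqrt d,2\sqrt d]$, and has the standard normal moments up to order $2d-1$ (Szegő, 1975). In particular, $|\xi|\le d/4$.

For $z\in\mathbb R^r$, write $y=A^{-1}(z-\bar z)$ and $\gamma(z)=(2\pi)^{-r/2}e^{-|y|^2/2}/\det A$. Define

$$P^*(x)=\sum_{z\in\mathbb Z^r:\ z\cdot\alpha=x,\ |y|\le w^2}\gamma(z)\operatorname{Re}\mathbf E\,e^{\kappa(y+i\xi)}.$$

By (5), the real parts in this sum are at least $1/2$.

**Lemma 7.** *We have $(1-\varepsilon)P^*(x)\le\mathbf P\{Y=x\}$ for all integers $x$, and $\sum P^*\ge1-\varepsilon$.*

**Proof of Lemma 7.** Let $G$ be the Taylor polynomial of degree $d$ of $e^\kappa$. By (5) and Cauchy's inequality, the homogeneous part of degree $j$ of $e^\kappa$ is bounded by $2(|\zeta|/d)^j$. Since $j!\le d^j$ for $j\le d$, we obtain

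$$|G(\zeta)|\le2e^{|\zeta|}\ \text{ for all }\zeta,\qquad|G(\zeta)-e^{\kappa(\zeta)}|\le2^{1-d}\ \text{ for }|\zeta|\le d/2.\tag{6}$$

Put $\nu(z)=\gamma(z)\,\mathbf EG(y+i\xi)$. This is a truncated Gram–Charlier series. It is real, and it does not change if $\xi$ is replaced by a standard normal vector. By (6), $|\nu(z)|\le2^{O(w)}e^{|y|}\gamma(z)$. On the unit cube centered at $z$, the vector $y$ moves by at most $3r\delta/2<1$. Comparing sums with integrals, we find that for all $\rho\ge0$,

$$\sum_{z\in\mathbb Z^r:\ |y|\ge\rho}\big(\gamma(z)+|\nu(z)|\big)\le2^{O(w)}e^{-\rho^2/4}.\tag{7}$$

With $u=2\pi A^{\mathsf T}\theta$, the Fourier transform of $\nu$ is

$$\hat\nu(\theta)=\int\nu(z)e(\theta\cdot z)\,dz=e(\theta\cdot\bar z)\,e^{-|u|^2/2}G(iu).$$

Indeed, completing the square leaves $\mathbf EG(iu+\xi'+i\xi)$ for independent standard normal $\xi,\xi'$, and this equals $G(iu)$ by the mean value property. In particular, $|\hat\nu(\theta)|\le6e^{-|u|^2/4}$.

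As in the theory of lattice Gaussians (Micciancio and Regev, 2007), we apply Poisson summation:

$$\sum_{z\in\mathbb Z^r}\nu(z)\,e(t\,z\cdot\alpha)=\sum_{k\in\mathbb Z^r}\hat\nu(\theta(t)+k).\tag{8}$$

For $k\ne0$, Lemma 6 gives $|u|\ge|k|_\infty/\delta$, so these terms contribute at most $2^{-d}$ in all. For $k=0$ there are two cases.

If $t\in\mathcal T$, then $\Pi\theta(t)=0$, and so $|u|^2=\sum\lambda_b(u\cdot v_b)^2\le4\pi^2d$. Hence

$$e(\theta(t)\cdot\bar z)\,e^{-|u|^2/2+\kappa(iu)}=\exp\sum\lambda_b(e(bt)-1)=\mathbf E\,e(tY).$$

By (6), $\hat\nu(\theta(t))$ is within $2^{1-d}$ of this value.

If $t\notin\mathcal T$, then $|u|^2\ge4\pi^2d$ by (4), and $|\mathbf E\,e(tY)|\le e^{-8d}$. So $\hat\nu(\theta(t))$ and $\mathbf E\,e(tY)$ both have modulus at most $2^{-d}$.

Thus (8) is within $2^{2-d}$ of $\mathbf E\,e(tY)$ for every $t$. Taking Fourier coefficients, and also taking $t=0$, we get

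$$\Big|\sum_{z\cdot\alpha=x}\nu(z)-\mathbf P\{Y=x\}\Big|\le2^{2-d},\qquad\Big|\sum_z\nu(z)-1\Big|\le2^{2-d}.$$

For $|y|\le d/4$, (5) and (6) show that $\nu(z)$ is nonnegative and within $2^{1-d}\gamma(z)$ of $\gamma(z)\operatorname{Re}\mathbf Ee^{\kappa(y+i\xi)}$. Using (7), we conclude that

$$P^*(x)\le\mathbf P\{Y=x\}+2^{O(w)-d},\qquad\sum P^*\ge1-2^{O(w)}e^{-w^4/4}\ge1-\varepsilon.$$

Finally, $\det A\le2^{O(w^2)}$, so every nonzero value of $P^*$ is at least $e^{-w^4}$. At such a point, the error $2^{O(w)-d}$ is at most $\varepsilon P^*(x)$. ■

By Lemma 7,

$$P^{\rm res}(x)=\frac1{2\varepsilon}\Big(\mathbf P\{Y=x\}-(1-2\varepsilon)\frac{P^*(x)}{\sum P^*}\Big)$$

is a probability distribution on the nonnegative integers. The generator below estimates $e^\kappa$ without bias by sampling one term of its power series. This is a standard device (see Beskos et al., 2006).

**Lattice method for $Y$.**

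> With probability $2\varepsilon$, RETURN a variate from $P^{\rm res}$, found by inversion with sequential search. Otherwise:
>
> REPEAT
> - Generate a standard normal vector $y'$. Round $\bar z+Ay'$ to the nearest $z\in\mathbb Z^r$, and set $y\leftarrow A^{-1}(z-\bar z)$.
> - IF $|y|>w^2$ THEN Accept ← False.
> - ELSE generate $\xi$, an integer $J\ge1$ with $\mathbf P\{J=j\}=2^{-j}$, and independent estimates $\hat\kappa_1,\dots,\hat\kappa_J$ of $\kappa(y+i\xi)$. Accept with probability
> $$\tfrac14\,e^{(|y'|^2-|y|^2)/2}\operatorname{Re}\big(1+2^J\hat\kappa_1\cdots\hat\kappa_J/J!\big).$$
>
> UNTIL Accept.
> RETURN $z\cdot\alpha$.

**Proof of Lemma 5.** In the acceptance probability, the real part lies in $[1/2,3/2]$ by (5). The exponential is at most 2, because $|y'-y|\le3r\delta/2$. So this is a valid probability.

The set of $y'$ that lead to a given $z$ has volume $1/\det A$. Hence one iteration returns $x$ with probability $P^*(x)/4$. It follows that the output has exactly the law of $Y$, and that the expected number of iterations is $O(1)$. With an alias table for drawing $b$, each iteration takes expected time $w^{O(1)}$.

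In the slow step, we tabulate $P^*$ by enumerating $z$, $\xi$ and $b$, in time $2^{O(w^2)}$. The probabilities of $Y$ follow from $\mathbf P\{Y=0\}=e^{-\sum\lambda_b}$ and the recursion $x\mathbf P\{Y=x\}=\sum b\lambda_b\mathbf P\{Y=x-b\}$ (Panjer, 1981), at cost $O(2^w)$ each. Since $P^{\rm res}(x)\le\mathbf P\{Y=x\}/(2\varepsilon)$, the expected length of the search is at most

$$\big(\mathbf E(Y+1)^2/(2\varepsilon)\big)^{1/2}\le2^{O(w)}\varepsilon^{-1/2}.$$

The slow step is taken with probability $2\varepsilon$, so it contributes $O(1)$ to the expected time. ■

**Proof of Theorem 3.** For $n\ge R^{16}$, use the generator from the proof of Theorem 2B, which stores only $f$, $\mu$, $\sigma^2$ and $q$.

Let $n<R^{16}$. Cut each component of $f$ into $O(\ell)$ intervals whose lengths are powers of two. Split $n$ multinomially among the $\ell+1$ possible lengths. For each length, we need one sum of uniform variates, and the sum of some number $n'\le n$ of iid left endpoints. An endpoint takes $O(K\ell)$ values in $\{0,\dots,R-1\}$.

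While $n'>0$, let $\lambda$ be the largest of $1/2,1,2,4,\dots$ that does not exceed $n'/2$. Use Lemma 5, with $w=18\ell$, to generate the sum $Y$ of a Poisson $(\lambda)$ number $N$ of endpoints, each increased by $R^{17}$. We have $N\le n'$ if and only if $Y<(n'+1)R^{17}$. In that case, dividing $Y$ by $R^{17}$ gives $N$ as quotient and the sum of the endpoints as remainder. We keep this sum and subtract $N$ from $n'$. Otherwise we discard $Y$.

These decisions depend only upon the counts $N$, so the final sum has the right law. With probability bounded away from zero, $\lambda/2\le N\le2\lambda$, and the round then removes at least one eighth of $n'$. The expected number of rounds is therefore $O(\ell)$. In all, we store $O(\ell^2)$ tables of the kind in Lemma 5.

Suppose finally that the heights are proportional to integers of $O(\ell)$ bits. Then $\mu$, $\sigma^2$ and the $\lambda_b$ are rationals of $O(\ell)$ bits, and within each table the $\lambda_b$ have a common denominator of that size. The space $\mathcal E$ contains $\alpha$, since $\mathcal T$ contains all small $t$. It is therefore spanned by $\alpha$ and the integer vectors $t\alpha-\theta(t)$, $t\in\mathcal T\cap[0,1)$, whose entries have $O(w)$ bits. It follows that $\Pi$, $\Sigma$, $\bar z$, the weights $\lambda_bz_b^{\mathsf T}\Sigma^{-1}z_b$ and the alias tables are rational, with $\ell^{O(1)}$ bits per entry. The generator computes $A$ from $\Sigma$, and the Gauss–Hermite rule does not depend upon $f$. ■

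### OTHER POSSIBLE IMPROVEMENTS.

The powers of $\ell$ in Theorems 2 and 3 are large, and we have not tried to reduce them. The generators as written are not meant for practical use.

Theorem 1 shows that the time in Theorem 3 cannot be reduced below the order of $\ell/\log\ell$, as one sees by taking $K=\ell$. For intermediate table sizes $M$, we do not know whether time $O(1+\log R/\log M)$ can be achieved. We also do not know whether the set-up in Theorem 2B can be reduced to $R\ell^{O(1)}$ while keeping the time per variate bounded.
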